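# The Integrality Gap of the Multicommodity Formulation for Multiechelon Lot Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case strength of the multicommodity formulation for uncapacitated lot sizing in series, with arbitrary nonnegative time-varying costs and an unrestricted number of echelons. Let $k$ be the number of positive demands. If demands occur only at the final echelon, the worst-case integrality gap is $\Theta(\log k)$. If intermediate demands are allowed, it is $\Theta(\log k\log\log k)$. The upper bounds come from a deterministic polynomial-time rounding algorithm, and the second one holds for every planar single-source uncapacitated fixed-charge network. With $m$ echelons and $n$ periods, the gap can be $\Omega(\min\{\sqrt m,\log n\})$ even without holding costs or intermediate demands. The lower bounds use demands and unit costs of widely different magnitudes, and they carry over to every family of inequalities implied by the multicommodity relaxation.

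*Subject classifications:* lot sizing; multiechelon; extended formulation; integrality gap; approximation algorithms; fixed-charge networks.

## 1. Introduction

A firm that moves a product through a chain of facilities must decide when each facility replenishes. Setup costs favor large, synchronized orders, while holding costs and changing prices favor small ones. Customers may draw on any facility in the chain. With $m$ facilities and $n$ periods, this is the multiechelon uncapacitated lot-sizing problem with intermediate demands, m-ULS. The special case with customers only at the last facility is m-ULS-F.

Zangwill (1969) solves m-ULS-F in polynomial time. Zhang, Küçükyavuz, and Yaman (2012) do so for 2-ULS, and He et al. (2015) for every fixed $m$. When $m$ is part of the input, m-ULS is NP-hard (Zhao and Zhang 2020; see also Ahmed et al. 2016).

The standard strong model for these problems is the *multicommodity (MC) formulation*, which routes each demand separately (Pochet and Wolsey 2006). Its linear relaxation is exact for one echelon (Krarup and Bilde 1977), and its projection gives the dicut collection inequalities (Rardin and Wolsey 1993). Zhang et al. (2012) prove that it implies their two-echelon inequalities and the echelon stock inequalities. They exhibit a fractional optimum with two echelons and four periods, yet find no gap in any of their uncapacitated two-echelon test problems. This raises the question of how far the MC bound can be from the optimum. Constant factors are known for final-echelon demand and stationary ordering costs (Levi et al. 2006). For time-varying costs, we know of neither a constant bound nor an unbounded family of examples.

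The closest results are in network design, where $k$ denotes the number of terminals. In general digraphs the gap can be $\Omega(\sqrt k)$ (Zosin and Khuller 2002). In undirected graphs the worst case is $\Theta(\log k)$ (Gholami and Hajiaghayi 2026). For planar digraphs with fixed costs only, Friggstad and Mousavi (2023) give an $O(\log k)$-approximation, and Chekuri et al. (2024) bound the gap by $O(\log^2k)$. Chekuri and Jain (2026) extend the latter bound to paths with a common length limit, which they exceed by a factor $O(\log k)$. They note that this yields a polylogarithmic approximation with both fixed and unit costs, a setting that includes m-ULS. Hershkowitz et al. (2026) reduce the length factor to $1+\epsilon$ at a cost factor of $O(\log^2k/\epsilon)$.

In this paper, we determine the worst-case gap in terms of $k$ up to a constant factor, both with and without intermediate demands. In §2, we give a rounding algorithm for planar networks. In §3, we prove a matching lower bound for m-ULS-F. In §4, we show that intermediate demands raise the worst case by a factor $\log\log k$. In §5, we draw consequences for other formulations.

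### 1.1. Mathematical Model

We write $[i,j]=\{i,\dots,j\}$ and $\Lambda_p=\sum_{i=1}^p1/i$.

A *network* is a digraph $G=(V,A)$ with a root $r$ from which every node is reachable. Each arc $a$ has a fixed cost $f_a\ge0$ and a unit cost $c_a\ge0$. There are $k$ *terminals* $j\ne r$, with demands $d_j>0$. All data are rational. For $x\in\mathbb R^A$, let $f(x)=\sum_af_ax_a$ and $c(x)=\sum_ac_ax_a$, and use the same notation for arc sets. A *plan* chooses an $r$–$j$ path $P_j$ for each terminal and costs
$$f\Big(\bigcup_jP_j\Big)+\sum_jd_j\,c(P_j).$$
Let OPT be the least cost of a plan. Because there are no capacities, splitting a demand among paths does not help.

The network of m-ULS has the root and a node $(i,t)$ for each echelon $i\in[1,m]$ and period $t\in[1,n]$. An *order arc* enters $(i,t)$ from $(i-1,t)$, or from $r$ if $i=1$. It carries the setup cost and the unit order cost. A *stock arc* leads from $(i,t)$ to $(i,t+1)$. It has no fixed cost, and its unit cost is the holding cost. The terminals are the nodes with positive demand, so $k\le mn$. This network is planar. In m-ULS-F, all terminals lie on its outer face and $k\le n$.

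The linear relaxation of the MC formulation is
$$\mathrm{LP}=\min\ f(y)+\sum_jd_j\,c(z^j)\tag{1}$$
$$\text{s.t.}\quad z^j\text{ is a unit flow from }r\text{ to }j,\quad 0\le z^j\le y\le 1\quad\text{for every terminal }j.\tag{2}$$
For m-ULS, scaling $z^j$ by $d_j$ and eliminating the stock flows gives the MC model of Zhang et al. (2012). We keep the constant that this elimination produces, so (1) is the true cost. The *gap* of an instance is OPT/LP, taken to be 1 if both are zero.

**Theorem 1.**

(a) *The worst-case gap of m-ULS over instances with at most $k$ positive demands, with $m$ and $n$ unrestricted, is $\Theta(\log k\log\log k)$. The lower bound holds even with $mn\le k$.*

(b) *Every instance of m-ULS-F has gap $O(\log k)$. For all $m$ and $n$, some instance of m-ULS-F with zero holding costs has gap $\Omega(\min\{\sqrt m,\log n\})$. In particular, its worst-case gap is $\Theta(\log n)$ when $m\ge\log^2n$.*

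*Plans meeting the upper bounds can be found in deterministic polynomial time.*

The theorem follows from Corollary 3 and Theorems 9 and 12.

## 2. Rounding Algorithm

Let $L=\lceil\log_2k\rceil+1$. We bound the fixed cost and each terminal's unit cost separately.

**Theorem 2.** *Let $G$ be planar and let $(y,z)$ satisfy (2). For each terminal $j$, let $B_j\ge2c(z^j)$ be an integer power of two. In polynomial time, one can find a subgraph $H$ with*
$$f(H)\le129\,L\Lambda_L\,f(y)$$
*that contains, for each $j$, an $r$–$j$ path of unit cost at most $(3L+1)B_j$. If all terminals lie on one face, the first bound improves to $33L\,f(y)$.*

**Corollary 3.** *In a planar network, a plan of cost $O(\log k\log\log k)\cdot\mathrm{LP}$ can be found in polynomial time. The factor is $O(\log k)$ if all terminals lie on one face.*

*Proof.* Take an optimal $(y,z)$. If $\mathrm{LP}=0$, use any paths in the supports of the $z^j$. Otherwise, let $B_j$ be the least power of two that is at least $2\max\{c(z^j),\mathrm{LP}/\sum_id_i\}$. Then $\sum_jd_jB_j\le8\,\mathrm{LP}$, and Theorem 2 applies. □

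Like Friggstad and Mousavi (2023), we buy paths and recurse on the components that remain. We take the paths from the fractional flows, using the classical description of planar flows by face potentials (see Hassin 1981). The factor $\Lambda_L$ arises as in the region growing of Seymour (1995). Terminals are treated in increasing order of $B_j$, as is also done by Gholami and Hajiaghayi (2026).

### 2.1. Splitting a Flow

Throughout, $H$ is a subgraph that contains $r$ and in which every node is reachable from $r$. A *region* is the node set of a connected component of $G-V(H)$. Connectivity ignores arc directions. The *volume* of a node set $X$ is
$$\operatorname{vol}(X)=\sum_{a:\ \operatorname{head}(a)\in X}f_ay_a.$$

Let $j\notin V(H)$ be a terminal. An *$H$-path* to $j$ is a directed path that ends at $j$ and meets $H$ exactly in its first node. An *$H$-flow* to $j$ is a nonnegative combination $x$ of such paths. Let $|x|$ be its value, and define its *worth* as
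$$\omega_j(x)=|x|-c(x)/B_j.$$
Let
$$M_j(H,w)=\min\{f(x):\ x\le y\text{ is an $H$-flow to }j,\ \omega_j(x)\ge w\}.$$
This value can be computed by linear programming, since removing cycles from a flow does no harm.

Every arc used by an $H$-flow to $j$ has its head in the region of $j$. If $H\subseteq H'$ and $j\notin V(H')$, we can *truncate* an $H$-flow by starting each path at its last node in $H'$. The result is an $H'$-flow that is no larger on any arc and has no less worth. Truncating a path decomposition of $z^j$ gives
$$M_j(H,1/2)\le\operatorname{vol}(X)\quad\text{if $X$ contains the region of }j.\tag{3}$$

Planarity is used only in the next lemma.

**Lemma 4.** *Let $x\le y$ be an $H$-flow to $j$, and let $0<\delta\le\omega_j(x)$. In time polynomial in the input size and $1/\delta$, one can find a nonempty family $\mathcal P$ of $H$-paths to $j$ with the following properties.*

(a) *Each $P\in\mathcal P$ has $c(P)\le B_j$, and $\sum_{P\in\mathcal P}f(P)\le2f(x)/\delta$.*

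(b) *For every connected node set $Y$ disjoint from $H$ and from these paths, some $H$-flow $x'\le x$ to $j$ avoids $Y$ and has $\omega_j(x')\ge\omega_j(x)-\delta$.*

*Proof.* Contract $H$ into $r$ and delete loops. The graph remains planar and connected. Cancel directed cycles in $x$, and let $\nu=|x|$. Then $0\le x_a\le\nu$ for every arc.

Flow is conserved modulo $\nu$ at every node, including $r$ and $j$. By planar duality, there is a map $\varphi$ from the faces to the circle $C=\mathbb R/\nu\mathbb Z$ such that
$$\varphi(\operatorname{right}(a))-\varphi(\operatorname{left}(a))\equiv x_a\pmod\nu.$$
Let $I_a\subseteq C$ be the closed interval of length $x_a$ that starts at $\varphi(\operatorname{left}(a))$. Let $I_v$ be the union of the $I_a$ over the arcs incident with $v$.

Going once around $v$ traces a closed walk in $C$. This walk traverses $I_a$ forward for outgoing arcs and backward for incoming arcs. Hence $I_v$ is connected. The signed length of the walk is the net outflow at $v$, so its winding number is $1$ at $r$, $-1$ at $j$, and $0$ elsewhere.

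It follows that, for any $\theta\in C$ that is not a value of $\varphi$, the arcs with $\theta\in I_a$ form a unit flow from $r$ to $j$. Since the support of $x$ is acyclic, they form a path $P(\theta)$. Moreover,
$$x=\int_C\chi^{P(\theta)}\,d\theta,\qquad v\in P(\theta)\iff\theta\in I_v,$$
where $\chi^P$ is the incidence vector of $P$.

Call $\theta$ *short* if $c(P(\theta))\le B_j$. The short points have measure $\sigma\ge\omega_j(x)\ge\delta$. Measuring distance around $C$ along short points only, choose $\lceil\sigma/\delta\rceil$ equally spaced short points. The spacing lies between $\delta/2$ and $\delta$. With a uniformly random offset, their paths have expected total fixed cost at most $2f(x)/\delta$. Only polynomially many families arise as the offset varies. Taking the cheapest proves (a).

For (b), the set $\bigcup_{v\in Y}I_v$ is connected, because adjacent nodes share a nonempty interval $I_a$. It contains no chosen point, so it lies between two consecutive chosen points. Let $x'$ be the integral of $\chi^{P(\theta)}$ over the short points outside that interval. Then $x'$ avoids $Y$. Discarding the points that are not short cannot lower the worth, and discarding short points of measure at most $\delta$ lowers it by at most $\delta$. □

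### 2.2. The Algorithm

For $\ell\in[1,L]$, set
$$\delta_\ell=\frac1{4\Lambda_L\ell},\qquad w_1=\frac12,\qquad w_{\ell+1}=w_\ell-\delta_\ell.$$
Thus $w_{L+1}=1/4$. Start with $H=\{r\}$, and run the following phase on each region that contains a terminal.

**Phase on $X$.** Let $W$ be the number of terminals in $X$, and let $\mu_\ell=4^{1-\ell}\operatorname{vol}(X)$. A node of $X$ is *active* until it joins $H$ or is set aside. For each value $B$ taken by $B_j$ on the terminals of $X$, in increasing order, perform Steps 1 and 2.

*Step 1.* For $\ell=1,\dots,L$, perform *round* $(B,\ell)$. Record $H_0:=H$ at its start, and then repeat:

- Set aside every active region with at most $2^{-\ell}W$ terminals.
- If all active terminals $j$ with $B_j=B$ satisfy $M_j(H,w_{\ell+1})\le\mu_{\ell+1}$, end the round.
- Otherwise, choose one that does not. Apply Lemma 4 to $H_0$, a flow attaining $M_j(H_0,w_\ell)$, and $\delta_\ell$. Add the resulting paths to $H$. We call this a *split*.

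*Step 2.* For each active terminal $j$ with $B_j=B$, choose an $H$-path $P$ to $j$ with $c(P)\le B$ and $f(P)\le4\mu_{L+1}$. Then add all these paths to $H$.

After the last value of $B$, run a new phase on each region inside $X$ that contains a terminal.

The active nodes always form a union of regions. At the start of round $(B,\ell)$, each active terminal with $B_j=B$ satisfies
$$M_j(H_0,w_\ell)\le\mu_\ell.\tag{4}$$
This follows from (3) if $\ell=1$, and from the stopping rule of the preceding round otherwise. Similarly, $M_j(H,1/4)\le\mu_{L+1}$ in Step 2. In a flow attaining this minimum, the paths with $c(P)\le B$ carry at least $1/4$ unit, so the cheapest of them qualifies.

Every split adds a terminal to $H$, so there are at most $k$ splits in all. At the end of a phase, each of its terminals has joined $H$ or has been set aside.

Let $X_1\supset\dots\supset X_p$ be the regions of the phases that contain a given node. For $i<p$, the set $X_{i+1}$ lies in a region that was set aside during the phase on $X_i$, in a round with some index $\ell_i$. The number of terminals drops by a factor of at least $2^{\ell_i}$. Therefore
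$$\sum_{i<p}\ell_i\le L-1,\qquad p\le L.\tag{5}$$
In particular, the algorithm connects all terminals in polynomial time.

### 2.3. Analysis

**Lemma 5.** *The final subgraph satisfies $f(H)\le129L\Lambda_Lf(y)$.*

*Proof.* By (4) and Lemma 4(a), a split in a round with index $\ell$ costs at most
$$2\mu_\ell/\delta_\ell=32\Lambda_L\,\ell\,\mu_{\ell+1}.\tag{6}$$
Let $H$ be the subgraph just before the split, and let $Z$ be the region of the chosen terminal $j$. Let $Y$ be empty, or be any region inside $Z$ just after the split. Lemma 4(b) gives an $H_0$-flow that avoids $Y$ and has worth at least $w_{\ell+1}$. Its truncation to $H$ is bounded by $y$ and uses only arcs with heads in $Z\setminus Y$. Hence
$$\operatorname{vol}(Z\setminus Y)\ge M_j(H,w_{\ell+1})>\mu_{\ell+1}.\tag{7}$$

Call a region *large* if it has more than $2^{-\ell}W$ terminals. We consider two kinds of splits.

(1) *At most one large region remains inside $Z$.* Take it as $Y$, or take $Y=\varnothing$ if there is none. All nodes of $Z\setminus Y$ become inactive before the next split. By (6) and (7), charging $32\Lambda_L\ell\operatorname{vol}(\{v\})$ to each such node $v$ pays for the split. A node is charged at most once per phase. By (5), and since $\ell\le L$ in its last phase, its total charge is at most $64L\Lambda_L\operatorname{vol}(\{v\})$.

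(2) *At least two large regions remain inside $Z$.* Fix $\ell$. The regions with more than $2^{-\ell}W$ terminals that occur at any time in the phase form a tree under inclusion. Its leaves are disjoint, so there are fewer than $2^\ell$ of them. Each split of this kind gives a distinct tree node with at least two children. Thus there are fewer than $2^\ell$ such splits, over all values of $B$ together. Summing over $\ell$, their cost in the phase is at most
$$\sum_{\ell\ge1}2^\ell\cdot32\Lambda_L\,\ell\,4^{-\ell}\operatorname{vol}(X)=64\Lambda_L\operatorname{vol}(X).$$

Step 2 costs at most $4k\mu_{L+1}\le\operatorname{vol}(X)$ over the whole phase. Each node lies in at most $L$ phases, and $\operatorname{vol}(V)=f(y)$. Adding the three contributions proves the lemma. □

**Lemma 6.** *The final subgraph contains an $r$–$j$ path of unit cost at most $(3L+1)B_j$ for each terminal $j$.*

*Proof.* Measure distances from $r$ within $H$ using $c$. For a region $Z$, let $\Delta(Z)$ be the largest distance to the tail of an arc entering $Z$. Initially, this is zero.

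Consider a round, or an execution of Step 2, with value $B$. Every path added has unit cost at most $B$ and starts in the subgraph present at the *beginning* of that round or step. Let $Z$ be a region at that time. Then the nodes of $Z$ that join $H$ have distance at most $\Delta(Z)+B$, and every remaining region $Z'\subseteq Z$ has $\Delta(Z')\le\Delta(Z)+B$. A region that is inactive at the beginning is unchanged. Therefore the distance to $j$ is at most the sum of $B$ over the rounds and executions of Step 2 that begin with $j$ active. All of these have $B\le B_j$.

In each phase containing $j$, consider the value of $B$ under which $j$ becomes inactive. It contributes at most $\ell_iB_j$ in phase $i<p$, and at most $(L+1)B_j$ in the last phase. By (5), these contributions total at most $2LB_j$.

Each earlier value $B$ in the phase contributes $(L+1)B$. After its Step 2, the region of $j$ contains no terminal with that value, so the value never recurs for $j$. These values are distinct powers of two below $B_j$. Together they contribute at most $(L+1)B_j$. □

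*Proof of Theorem 2.* Lemmas 5 and 6 give the general case.

Suppose that all terminals lie on one face. Add a node in that face, with an arc from each terminal having $f=c=y=0$. The new node never joins $H$, so all unconnected terminals always lie in one region. Use $\delta_\ell=1/(4L)$, and set aside only regions without terminals. There is then a single phase.

A split now costs at most $32L\mu_{\ell+1}$. Apply (7) with $Y$ the remaining region that contains terminals, or $Y=\varnothing$ if there is none. Each node is charged at most once, so the splits cost at most $32Lf(y)$. Step 2 adds at most $f(y)$. The proof of Lemma 6 is unchanged. □

## 3. Lower Bound with Demands at the Final Echelon

### 3.1. Graded Networks

It is convenient to replace unit costs by permissions, as in the priority Steiner tree problem (Chuzhoy et al. 2008). In a *graded network*, each terminal has a positive integer grade. Each arc has a fixed cost and a grade in $\{0,1,\dots\}\cup\{\infty\}$. Terminal $j$ *may use* arc $a$ if $\operatorname{gr}(a)\ge\operatorname{gr}(j)$. A path to $j$ is *admissible* if $j$ may use all its arcs. An arc is *paid* if its fixed cost is positive.

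For $0<\beta\le1$, a *$(K,\beta)$-network* is a graded network with positive total fixed cost and the following properties.

(i) Each terminal has $K$ admissible paths from $r$, no two of which share a paid arc.

(ii) Any arc set containing an admissible path from $r$ to every terminal has at least a fraction $\beta$ of the total fixed cost.

**Lemma 7.** *A $(K,\beta)$-network can be given demands and unit costs such that its gap is at least $\beta K/2$ and all arcs of grade $\infty$ have unit cost zero.*

*Proof.* Scale the total fixed cost to 1. Set
$$R=Kk|A|,\qquad c_a=R^{-\operatorname{gr}(a)},\qquad d_j=R^{\operatorname{gr}(j)-1}.$$
Then $d_jc_a\le1/R$ if $j$ may use $a$, and $d_jc_a\ge1$ otherwise. By (ii), $\mathrm{OPT}\ge\beta$.

Let $z^j$ be the average of the paths in (i). Set $y_a=1/K$ on paid arcs and $y_a=1$ elsewhere. This solution satisfies (2) and costs at most $1/K+k|A|/R=2/K$. □

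### 3.2. Trajectories

Both constructions use the following system. Fix integers $K\ge2$ and $T\ge1$. For each *level* $s\in[0,T]$, let
$$N_s=2^sK,\qquad \Pi_s=[0,N_s+K-2].$$
For $j\in[0,N_T-1]$, let $a_s=a_s(j)=\lfloor j/2^{T-s}\rfloor$. Note that $a_s-a_{s-1}=\lceil a_s/2\rceil$.

A fractional solution will spread demand $j$ evenly over the window $[a_s,a_s+K-1]\subseteq\Pi_s$. An integer solution opens sets $X_s\subseteq\Pi_s$ for $s\in[1,T]$, with densities $\rho_s=|X_s|/N_s$.

A *trajectory* for $j$ is a sequence of integers $x_0,e_1,x_1,\dots,e_T,x_T$ such that $x_T\le j+K-1$ and, for $s\in[1,T]$,
$$e_s-a_s\ge\max\{0,\ x_{s-1}-a_{s-1}\},\qquad x_s\le e_s,\qquad[x_s,e_s]\subseteq X_s.\tag{8}$$
It enters level $s$ at $e_s$ and leaves at $x_s$. It is *direct* if $x_s=e_s$ for all $s\ge1$. A direct trajectory can only drift to the right within its window, and sparse sets $X_s$ force it to drift.

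**Lemma 8.**

(a) *If every $j$ has a direct trajectory, then $\sum_s\rho_s\ge(T-K)/2$.*

(b) *If every $j$ has a trajectory, then $\sum_s\rho_s>1/8$ or $\sum_s1/\rho_s\le16K$.*

*Proof.* Set $p_0(a)=a$. For $s\ge1$ and $a\in[0,N_s-1]$, define
$$b_s(a)=p_{s-1}(\lfloor a/2\rfloor)+\lceil a/2\rceil,\qquad p_s(a)=\min\{x\in X_s:x\ge b_s(a)\},$$
where $\min\varnothing=\infty$. By induction, $b_s$ and $p_s$ are nondecreasing. Also, $b_s(a+2)>b_s(a)$ whenever $b_s(a)$ is finite. So $b_s$ takes each finite value at most twice.

Choose $j$ uniformly at random, which makes $a_s$ uniform on $[0,N_s-1]$. Let $g_s=p_s(a_s)-b_s(a_s)$, with $g_s=\infty$ if $p_s(a_s)=\infty$. For an integer $g\ge0$, the event $g_s=g$ requires $b_s(a_s)+g\in X_s$. Therefore
$$\Pr[g_s=g]\le2\rho_s.\tag{9}$$

Suppose that $j$ has a trajectory, and that either it is direct or all $g_s$ are nonzero. We show by induction that $x_s\ge p_s(a_s)$ for $s\ge1$. First, $e_s\ge b_s(a_s)$ by (8). Here we use $b_1(a_1)=a_1$ if $s=1$, and the induction hypothesis otherwise.

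- If the trajectory is direct, then $x_s=e_s\ge b_s(a_s)$.
- If $g_s\ne0$, then $b_s(a_s)\notin X_s$. Since $[x_s,e_s]\subseteq X_s$, we get $x_s>b_s(a_s)$.

In both cases $x_s\in X_s$, so $x_s\ge p_s(a_s)$. Telescoping now gives
$$\sum_{s=1}^Tg_s=p_T(j)-j\le x_T-j<K.\tag{10}$$

For (a), inequality (10) holds for all $j$, and $\mathbb E[g_s]\ge1-2\rho_s$ by (9). Hence $T-2\sum_s\rho_s\le K$.

For (b), all $\rho_s$ are positive. Suppose that $\sum_s\rho_s\le1/8$. By (9), the event $E$ that all $g_s$ are nonzero has probability at least $3/4$. Also by (9), $\Pr[1\le g_s\le1/(8\rho_s)]\le1/4$. So, for each $s$, with probability at least $1/2$ both $E$ and $g_s>1/(8\rho_s)$ hold. As (10) holds on $E$,
$$K\ge\mathbb E\Big[\mathbf 1_E\sum_sg_s\Big]\ge\sum_s\frac1{16\rho_s}.\qquad\square$$

### 3.3. The Instances

**Theorem 9.** *For every integer $K\ge2$, there is an instance of m-ULS-F with zero holding costs, $m=4K^2+6K+1$, $n<4^{K+1}K$, and gap at least $K/12$.*

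*Proof.* Take $T=2K$. For $s\in[0,T]$ and $u\in\frac12\mathbb Z$, define the integer
$$\tau_s(u)=1+2^{T+1}K+2^{T-s+1}(u-K).$$
Let $n=2^{T+2}K-3$. Then $\tau_s(x)\in[1,n]$ for all $x\in\Pi_s$, and
$$\tau_{s-1}(x)=\tau_s(2x-K).\tag{11}$$

Terminal $j\in[0,N_T-1]$ has grade $j+1$ and lies in period $\tau_T(j+K-1)$ of the last echelon. All stock arcs have grade $\infty$. In the first echelon, $j$ may order in any period $t\ge\tau_0(a_0)$.

The remaining echelons form $T$ stages. Write $\sigma_s=a_s-a_{s-1}$. Stage $s$ consists of $K+1$ pairs of echelons, followed by one paid echelon. Within $[1,n]$, the permitted order periods for $j$ are as follows.

- In the first echelon of pair $\ell\in[1,K+1]$, they are the $\tau_s(u)$ for which either $u\in\mathbb Z+\frac12$, or $u\in\mathbb Z$ and $u\ge K+2\sigma_s-\ell$.
- In the second echelon of each pair, they are the $\tau_s(u)$ with $u\in\mathbb Z$.
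- In the paid echelon, they are the $\tau_s(x)$ with $x\in\Pi_s$. Each of these orders has fixed cost $1/N_s$.

All other fixed costs are zero. Because $a_0$ and $\sigma_s$ are nondecreasing in $j$, an order permitted for $j$ is permitted for all smaller indices. Thus the permissions can be expressed by grades. The number of echelons is $1+T(2K+3)=4K^2+6K+1$.

Suppose that goods for $j$ become available to stage $s$ in period $\tau_{s-1}(x)$, where $x\ge a_{s-1}$ is an integer. By (11), they start at coordinate $u=2x-K$. Move them as early as possible. Pair $\ell$ raises $u$ by one if $u<K+2\sigma_s-\ell$, and leaves it unchanged otherwise. The thresholds decrease, so once $u$ is left unchanged it stays unchanged. Pair $\ell$ therefore raises $u$ exactly when
$$2x-K+\ell-1<K+2\sigma_s-\ell,$$
that is, when $\ell\le K+\sigma_s-x$. This bound is at most $K+1$, because $\sigma_s\le a_{s-1}+1$. Hence the earliest coordinate at which the goods can reach the paid echelon is
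$$\max\{2x-K,\ x+\sigma_s\}.\tag{12}$$

For $x=a_{s-1}+q$ with $q\in[0,K-1]$, expression (12) equals $a_s+q$. So, for each $q$, there is an admissible path whose paid orders occur in periods $\tau_s(a_s+q)$. This proves (i).

Now consider an arc set as in (ii), and let $X_s$ be the set of coordinates of its paid orders in stage $s$. By (12) and induction from $x_0=a_0$, every admissible path in this set gives a direct trajectory. By Lemma 8(a), the set costs $\sum_s\rho_s\ge K/2$. The total fixed cost is $\sum_s|\Pi_s|/N_s\le T+1\le3K$. We thus have a $(K,1/6)$-network, and Lemma 7 completes the proof. □

Adding free echelons at the top and idle periods at the end does not change the gap. Choosing the largest $K$ that fits given $m$ and $n$ proves the lower bound in Theorem 1(b).

## 4. Lower Bound with Intermediate Demands

Intermediate demands allow a paid arc to be replaced by a whole subnetwork with its own terminals. We construct a gadget that forces a plan to pay order $\Lambda_T^2$ times the fractional cost. Substituting the gadget into itself adds up these payments, while each layer of substitution adds only $O(\Lambda_T)$ to the logarithm of the size. The ratio of the two is the extra factor $\log\log k$.

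All paid arcs will lie on one path, a device also used in the undirected $\Omega(\log k)$ example of Gholami and Hajiaghayi (2026).

### 4.1. The Gadget

Let $T\ge2$ and $K=T^3$, and let $\pi_s=\max\Pi_s$. For $s\in[0,T]$ and $x\in\Pi_s$, place a node $w_{s,x}$ at the point $(x,-3s)$. If $s\ge1$, also place $u_{s,x}$ at $(x,2-3s)$ and $v_{s,x}$ at $(x,1-3s)$. The *entrance* is $w_{0,0}$. The *exit* is a new node directly below $w_{T,\pi_T}$. Terminal $j\in[0,N_T-1]$ is the node $w_{T,j+K-1}$.

There are three kinds of arcs, all drawn as straight segments.

- The *spine* is a path from the entrance to the exit. It begins with $w_{0,0},\dots,w_{0,\pi_0}$. For $s=1,\dots,T$, it then visits
$$u_{s,\pi_s},\,v_{s,\pi_s},\,u_{s,\pi_s-1},\,v_{s,\pi_s-1},\dots,u_{s,0},\,v_{s,0},\,w_{s,0},\,w_{s,1},\dots,w_{s,\pi_s}.$$
Its arcs $u_{s,x}\to v_{s,x}$ are the *pieces* of level $s$. Every terminal may use the spine.
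- The *drops* are the arcs $v_{s,x}\to w_{s,x}$ with $x\ge1$. Every terminal of the gadget may use them.
- For $s\ge1$, $a\in[0,N_s-1]$, and $q\in[0,K-1]$, a *link* leads from $w_{s-1,\lfloor a/2\rfloor+q}$ to $u_{s,a+q}$. Terminal $j$ may use it if $a\ge a_s(j)$.

Coincident links are drawn once, with the union of their permissions. The rightmost link of each level is an arc of the spine and crosses nothing. Wherever other links cross, insert a node. Each part of a link inherits its permissions. The resulting plane digraph is acyclic. Its only source is the entrance, its only sink is the exit, and both lie on the outer face.

Give each piece of level $s$ the *share*
$$\lambda_s=\frac1{Zs^2N_s},\qquad\text{where } Z=\sum_{s=1}^T\frac{|\Pi_s|}{s^2N_s}.$$
The shares of all pieces sum to 1. Since $1\le|\Pi_s|/N_s\le3/2$, we have $1\le Z\le5/2$. Let
$$\gamma=\frac{\Lambda_T^2}{40K}.$$

**Proposition 10.** *The gadget has the following properties.*

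(a) *Each terminal has $K$ admissible paths from the entrance, no two of which share a piece.*

(b) *If an arc set contains an admissible path from the entrance to every terminal, its pieces have total share at least $\gamma$.*

(c) *If a piece is drawn with probability equal to its share $\lambda$, then $\mathbb E[\ln(1/\lambda)]\le8\Lambda_T$.*

*Proof.* (a) For $q\in[0,K-1]$, follow the spine to $w_{0,a_0+q}$. At each level $s$, take the link with parameters $(a_s,q)$ and descend through the piece at position $a_s+q$ to $w_{s,a_s+q}$. Finally, follow the spine to $w_{T,j+K-1}$.

(b) Let $X_s$ be the set of positions of the level-$s$ pieces in the arc set. An admissible path to $j$ reaches level $s$ at some $u_{s,e_s}$. It traverses the pieces $e_s,e_s-1,\dots,x_s$, descends to $w_{s,x_s}$, and can then move only to the right along that row. In particular, $x_T\le j+K-1$. Set $x_0=0$.

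Every level-$s$ link that $j$ may use moves right by $\lceil a/2\rceil\ge a_s-a_{s-1}$ per unit of descent, and ends at a position at least $a_s$. Both facts remain true for a route that changes links at crossings. Hence (8) holds, and every $j$ has a trajectory.

The total share is $Z^{-1}\sum_s\rho_s/s^2$. We apply Lemma 8(b). If $\sum_s\rho_s>1/8$, the share is at least $1/(20T^2)$. This is at least $\gamma$, because $\Lambda_T^2\le T\sum_ss^{-2}\le2T$. Otherwise, the Cauchy–Schwarz inequality gives
$$\Lambda_T^2\le\Big(\sum_s\frac{\rho_s}{s^2}\Big)\Big(\sum_s\frac1{\rho_s}\Big)\le16K\sum_s\frac{\rho_s}{s^2},$$
and the share is again at least $\gamma$.

(c) We have $\ln(1/\lambda_s)\le1+5\ln T+s\le6\Lambda_T+s$. Level $s$ has probability at most $3/(2s^2)$, so the expected level is at most $\frac32\Lambda_T$. □

### 4.2. Recursive Construction

We first build a planar network, and then place it in the lot-sizing grid by the following lemma.

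**Lemma 11.** *Consider a plane acyclic $(K,\beta)$-network with $E$ arcs. Suppose that $r$ is its only source, that it has exactly one sink, and that both lie on the outer face. Then the m-ULS network with some $m,n\le E(E+1)$ can be made into a $(K,\beta)$-network, with fixed costs only on order arcs.*

*Proof.* See Appendix A. □

**Theorem 12.** *For every integer $T\ge2$, there is an instance of m-ULS with $\ln(mn)=O(T^3/\ln T)$ and gap at least $T^3/4$.*

*Proof.* Let
$$D=\lceil2/\gamma\rceil,\qquad\epsilon=\exp(-32D\Lambda_T).$$

*Construction.* Begin with a single arc leaving $r$, regarded as a piece of depth 0 and cost 1. *Expand* every piece of depth $i<D$ and cost at least $\epsilon$, as follows. Replace it by a copy of the gadget, identifying its tail with the entrance and its head with the exit. This copy, its terminals, and its pieces have depth $i+1$. Divide the cost of the old piece among the new pieces according to their shares. Next to each new piece, add a parallel arc, its *bypass*.

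Continue until no piece can be expanded. The unexpanded pieces are the paid arcs, with their costs as fixed costs. These sum to 1. All other fixed costs are zero. Expansion preserves the structural hypotheses of Lemma 11.

*Grades.* In a gadget of depth $i$, assign grades as follows.

- Terminal $j$ has grade $(D-i)N_T+j+1$.
- Spine arcs have grade $\infty$.
- Each drop, and each part of a link off the spine, has the highest grade of a terminal of this gadget that may use it.
- The bypasses of its pieces have grade $(D-i)N_T$.

For the gadget's own terminals, these grades reproduce the permissions of §4.1. Those terminals may not use the bypasses of its pieces, or any arc of finite grade inside its pieces. The arcs of grade $\infty$ inside a piece form a single path through all paid arcs in that piece. Thus such a terminal can cross a piece, but only by using all these paid arcs. Terminals of greater depth may use the bypasses.

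*Property (i).* A terminal reaches the entrance of its own gadget without paid arcs, by following the spines of the enclosing gadgets and taking bypasses in place of pieces. From there, Proposition 10(a) supplies $K$ paths that share no paid arc.

*Property (ii).* Let $S$ contain an admissible path to every terminal. Call a piece, expanded or not, *complete* if $S$ contains all its paid arcs. A path to a terminal must enter that terminal's gadget at the entrance. By Proposition 10(b), the complete pieces of every gadget therefore have total share at least $\gamma$.

Let $U_i$ be the total cost of the incomplete pieces of depth $i$. Each incomplete piece of depth $i+1$ lies in an incomplete piece of depth $i$. Hence $U_{i+1}\le(1-\gamma)U_i$, and
$$U_D\le(1-\gamma)^D\le e^{-2}<1/4.$$

It remains to account for paid arcs of depth less than $D$. Each has cost below $\epsilon$. Draw $D$ pieces of the gadget independently according to their shares, and let $\lambda^{(1)},\dots,\lambda^{(D)}$ be the shares drawn. Use these pieces in turn to descend through the construction until a paid arc is reached. Each paid arc is reached with probability equal to its cost. The descent stops before depth $D$ only if
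$$\sum_{i=1}^D\ln(1/\lambda^{(i)})>32D\Lambda_T.$$
By Proposition 10(c) and Markov's inequality, this has probability at most $1/4$. The paid arcs missing from $S$ therefore cost at most $1/4+U_D<1/2$.

We have constructed a $(K,1/2)$-network. Lemmas 11 and 7 give an instance of m-ULS with gap at least $K/4=T^3/4$.

*Size.* The pieces of any one depth have total cost at most 1, so at most $1/\epsilon$ of them are expanded. There are thus at most $D/\epsilon$ gadgets. Each has at most $TKN_T$ links, and hence $2^{O(T)}$ arcs after crossings are inserted. Since $D=O(K/\Lambda_T^2)$,
$$\ln(mn)=O(D\Lambda_T+T)=O(T^3/\ln T).\qquad\square$$

Let $C$ be a constant such that $\ln(mn)\le CT^3/\ln T$ in Theorem 12. For large $k$, choose the largest $T$ with $CT^3/\ln T\le\ln k$. Then $mn\le k$ and $T^3=\Omega(\log k\log\log k)$. This completes the proof of Theorem 1.

## 5. Consequences for the Hierarchy of Formulations

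Zhang et al. (2012) rank several formulations below the MC formulation for two echelons. They apply their two-echelon inequalities to longer chains by aggregating consecutive echelons. Our lower bounds limit all of these approaches.

**Corollary 13.** *The lower bounds of Theorem 1 hold for the natural formulation strengthened by all echelon stock inequalities, all aggregated two-echelon inequalities, and all dicut collection inequalities.*

*Proof.* It suffices to show that the MC relaxation implies these inequalities. For dicut collections, this is the result of Rardin and Wolsey (1993).

Given a solution of the MC relaxation, add up the commodities of each period within each of the two aggregated groups of echelons. This gives a solution of the two-echelon MC relaxation with the same setup values and no larger order quantities. It satisfies every two-echelon inequality (Zhang et al. 2012, Proposition 7). These inequalities are lower bounds with nonnegative coefficients, so the original solution satisfies them too. Echelon stock inequalities follow in the same way from a single group and the exactness of the one-echelon formulation. □

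The upper bound also has a consequence outside lot sizing. Setting $c=0$ in Theorem 2 bounds the gap of the flow relaxation for planar directed Steiner tree by $O(\log k\log\log k)$, improving the $O(\log^2k)$ bound of Chekuri et al. (2024).

## 6. Conclusions

We showed that the worst-case gap of the MC formulation is $\Theta(\log k)$ for m-ULS-F and $\Theta(\log k\log\log k)$ for m-ULS. The formulation can therefore be arbitrarily weak even on Zangwill's polynomially solvable model, and intermediate demands make its worst case strictly larger in order. No method of rounding it can improve on our guarantee against the MC bound by more than a constant factor.

Three restrictions delimit the lower bounds. First, the number of echelons grows, and we do not determine the gap for fixed $m$. Second, the demands and unit costs in Lemma 7 have polynomial encoding length but span an exponential range. Third, Theorem 12 does not keep holding costs nondecreasing along the chain. Under that assumption, which Zhang et al. (2012) make, our results place the worst case between $\Omega(\log k)$ and $O(\log k\log\log k)$. We also leave open whether a stronger relaxation gives a constant-factor approximation for m-ULS.

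## Appendix A. Proof of Lemma 11

A plane acyclic digraph with one source and one sink, both on the outer face, has a planar drawing in which every arc descends strictly (Di Battista and Tamassia 1988). We may assume that the nodes have distinct heights. Number them $v_1=r,\dots,v_N$ from top to bottom, and note that $N\le E+1$.

Let $C_i$ be the left-to-right list of arcs crossing a horizontal line between $v_i$ and $v_{i+1}$, with $C_0=C_N=\varnothing$. The list $C_i$ arises from $C_{i-1}$ by replacing the consecutive arcs entering $v_i$ with those leaving $v_i$.

Take $m=n=NE$, and divide the echelons into $N$ consecutive blocks of $E$ echelons. Assign period $iE+p$ to the $p$th entry of $C_i$.

The *items* of block $i$ are the node $v_i$ and the arcs common to $C_{i-1}$ and $C_i$. There are at most $E$ items, and the drawing orders them from left to right. Each item has *incoming periods*, from its entries in $C_{i-1}$, and *outgoing periods*, from its entries in $C_i$. The entries of $v_i$ are its incident arcs. Give the $p$th item from the right the $p$th echelon of the block.

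Retain the following arcs of the lot-sizing network.

- For each item, retain the stock arcs in its echelon from its earliest period to its latest period.
- For each entry of $C_i$, retain the order arcs in its period that lead from the echelon of its item in block $i$ to the echelon of its item in block $i+1$.
- Retain the order arc from the root to the first node of the segment of $v_1$, which lies in echelon 1.

These horizontal and vertical segments meet only where intended. Different vertical segments have different periods, and different items have different echelons. Blocks 1 and $N$ have one item each. In any other block, every item has both incoming and outgoing periods. If item $I$ is to the left of item $I'$, then $I$ has the later echelon. The incoming vertical segments of $I$ pass before the earliest period of $I'$. The outgoing vertical segments of $I'$ pass after the latest period of $I$. The remaining vertical segments of either item do not reach the echelon of the other.

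Each original node is thus represented by a horizontal segment on which all incoming arcs arrive before any outgoing arc leaves. The original arcs are represented by internally disjoint paths, each containing an order arc.

Give the arcs of each such path the grade of the original arc, and put its fixed cost on one of the order arcs. Give the node segments and the initial order arc grade $\infty$. Give all arcs not retained grade 0. All other fixed costs are zero. Place each terminal, with its grade, at the last node of its segment.

Admissible paths in the two networks now correspond to one another and use corresponding paid arcs. Properties (i) and (ii) are therefore preserved. □
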